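# The Cost of Decoupling: Sharp Sampling and Noise Thresholds for Decoupled Atomic Norm Minimization with Separated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled atomic norm minimization (D-ANM) estimates a 2-D line spectrum on an $N\times M$ array by a semidefinite program of size $N+M$. This paper determines how many measurements that small program needs. We consider large arrays with comparable sides $M\le N$, and $L\le M/\log^6N$ sources separated by $\log^2N$ resolution cells in each dimension. The threshold is $\kappa^2LM$, where $\kappa<1$ is explicit and $\kappa^2=64/(9\pi^2)\approx0.72$ for square arrays. It holds for Gaussian measurements with arbitrary amplitudes, and for randomly sampled entries when the phases are random and $L\ge\log^6N$. Above the threshold, recovery is exact. Below it, for sources of equal power, the estimate is asymptotically no better than zero. For fully observed data in Gaussian noise of level $\sigma$, the regularization weight has a sharp threshold at $\kappa\sigma\sqrt M$. Below it the error has the order of the whole noise, and above it the amplitudes are soft-thresholded, to first order.

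## I. Introduction

Two-dimensional (2-D) line spectrum estimation arises in array processing, radar and channel estimation. Atomic norm minimization (ANM) solves it from one snapshot and without a grid [3], [4]. A number of random samples nearly linear in the number $L$ of separated sources suffices [5]. However, the associated semidefinite program (SDP) has size $NM+1$.

Zhang, Wang and Tian [1], [2] replaced it by an SDP of size $N+M$ with two ordinary Toeplitz blocks. They proved that its value equals the atomic norm at signals whose frequencies are separated in one dimension. Their simulations on $16\times16$ arrays show little loss under compression or noise.

Equality at the true signal does not settle recovery. The estimator compares that signal with every matrix that fits the data, and the decoupled SDP may undervalue these competitors. We therefore ask what decoupling costs in measurements and in noise tolerance.

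For the separated sources and measurement models of Section II, the cost is asymptotically $\kappa^2M$ measurements per source. The atomic norm needs only polylogarithmically many. On the other hand, treating the two dimensions separately needs at least $M$ per source, so keeping them in one SDP gives a strict gain. The same constant $\kappa$ governs denoising.

To our knowledge, no sharp threshold for D-ANM was known. Pan, Tang and Niu [7] propose the same program for missing entries and study its success rate numerically. The theory in [8] guarantees a transition for Gaussian measurements, but does not evaluate its location for this norm or cover sampled entries.

The closest mathematical result is due to González-Guillén, Lancien, Palazuelos and Villanueva [9]. They showed that the factorization norm $\gamma_2$ of a square Gaussian matrix is asymptotic to $\frac{8}{3\pi}\sqrt N$, and we use their singular value factorization. Their proof relies on rotation invariance. Here we need sparse matrices with unequal variances, a continuum of frequencies, a matching completion result, and exact dual certificates. We also use the golfing scheme [10], least-squares certificates [11], resolvent methods as in [12], [13], and Milman's net argument [14].

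Section II states the problem and Section III reviews the competing programs. Section IV develops the tools and Section V derives the thresholds. Section VI discusses consequences and limitations, and Section VII concludes. The longer proofs are in the appendices.

## II. Signal Model and Problem Statement

Let $a(x)=N^{-1/2}(e^{2\pi\mathrm ijx})_{j=-(N-1)/2}^{(N-1)/2}$, and define $b(y)\in\mathbb C^M$ likewise. An integer shift of $x$ or $y$ changes only a sign. The signal is

$$X=\sum_{k=1}^Ls_k\,a(x_k)b(y_k)^*=A\operatorname{diag}(s)B^*,\qquad s_k\ne0. \tag{1}$$

Let $\Delta_x,\Delta_y$ be the minimum wrap-around separations in the two dimensions, and put $\ell=\log N$. Throughout, $N\to\infty$ and

$$M\le N,\qquad \frac MN\to\phi\in(0,1],\qquad 1\le L\le\frac{M}{\ell^6},\qquad \min\{N\Delta_x,M\Delta_y\}\ge\ell^2. \tag{2}$$

We consider three kinds of data.

*1) Random samples.* The operator $\mathcal C=P_\Omega$ keeps each entry independently with probability $p=m/(NM)$. In this model only, we also assume that $L\ge\ell^6$, and that the phases of the $s_k$ are independent, uniform and independent of $\Omega$.

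*2) Gaussian measurements.* Here $\mathcal C(Z)=(\langle Z,W_j\rangle)_{j\le m}$, where the $W_j$ are independent matrices with i.i.d. $\mathcal{CN}(0,1)$ entries.

*3) Noisy full data.* Here $Y=X+\sigma W$, where $W$ has i.i.d. $\mathcal{CN}(0,1)$ entries.

Let $\nu_\phi$ be the Marchenko–Pastur law. Its density is $\sqrt{(t_+-t)(t-t_-)}/(2\pi\phi t)$ between $t_\pm=(1\pm\sqrt\phi)^2$, and its mean is one. Define

$$\kappa=\int\sqrt t\,d\nu_\phi(t)<1 .$$

For $\phi=1$ this gives $\kappa=8/(3\pi)$.

We write $\langle Q,Z\rangle=\operatorname{tr}(Z^*Q)$. The operator, nuclear, Frobenius and largest-entry norms are $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. "With high probability" (w.h.p.) means with probability tending to one. Constants $C,c>0$ depend only on $\phi$ and on parameters declared fixed.

## III. Atomic Norm Programs for 2-D Line Spectra

### A. Vectorized ANM

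The atomic norm of $Z$ is the least $\sum|c_k|$ over all decompositions $Z=\sum c_k\,a(\xi_k)b(\zeta_k)^*$. Identify a matrix $Q$ with the function $Q(x,y)=a(x)^*Qb(y)$. The dual norm is then

$$\|Q\|_\infty=\sup_{x,y}|Q(x,y)|.$$

On square arrays, minimizing the atomic norm recovers separated sources with random phases from $O(L\log^2N)$ random samples [5].

### B. Separate 1-D ANM

One may instead use the atoms $a(x)w^*$, with $w$ any unit vector, and treat $y$ in a second program. Call the first of these norms $\|\cdot\|_x$. By [6, Theorem 4], $\|X\|_x=\|s\|_1$ when $N$ is large and $\Delta_x\ge1/\lfloor(N-1)/4\rfloor$.

### C. Decoupled ANM

Up to a factor $\sqrt{NM}$, the SDP of [1] computes the norm

$$\|Z\|_D=\min\left\{\tfrac12(\operatorname{tr}T_x+\operatorname{tr}T_y):\ \begin{pmatrix}T_x&Z\\Z^*&T_y\end{pmatrix}\succeq0,\ \ T_x,T_y\text{ Toeplitz}\right\}. \tag{3}$$

We study the two estimators

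$$\min_Z\ \|Z\|_D\quad\text{s.t.}\quad\mathcal C(Z)=\mathcal C(X), \tag{4}$$

$$\min_Z\ \tfrac12\|Y-Z\|_F^2+\lambda\|Z\|_D. \tag{5}$$

## IV. The Decoupled Norm and Its Dual Certificates

The analysis has three steps:

1. Dual feasibility is controlled by a factorization norm.
2. A perturbation of factorization norm almost one can be added to a certificate at no cost, if it is spread out and avoids the sources.
3. This norm can be computed for the perturbations that random measurements create.

### A. A Factorization Norm

For a function $F$ on a product set, let $\gamma_2(F)$ be the infimum of $\sup_x\|u(x)\|\sup_y\|v(y)\|$ over all Hilbert space factorizations $F(x,y)=u(x)^*v(y)$. No regularity of $u$ or $v$ is required. This is a norm. It does not increase on restriction to a product subset, or on extension from one by zero.

The vectors $b(n/M)$ form an orthonormal basis, so every matrix $F$ satisfies

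$$\gamma_2(F)\le\sup_x\|F^*a(x)\|\le\sqrt M\,\|F\|_\infty. \tag{6}$$

**Lemma IV.1.** *For all matrices $Q,Z$ and all $x,y$,*

$$|\langle Q,Z\rangle|\le\gamma_2(Q)\|Z\|_D,\qquad \|Z\|_D\le\sqrt{NM}\,\|Z\|,\qquad\|a(x)b(y)^*\|_D\le1.$$

*Proof.* Take a feasible pair in (3), with Vandermonde decompositions $T_x=\sum\mu_ja(\xi_j)a(\xi_j)^*$ and $T_y=\sum\mu'_nb(\zeta_n)b(\zeta_n)^*$. Positivity of the block matrix gives $Z=\sum\sqrt{\mu_j\mu'_n}K_{jn}a(\xi_j)b(\zeta_n)^*$ with $\|K\|\le1$. If $Q=u^*v$, then

$$|\langle Q,Z\rangle|\le\Big(\sum\mu_j\|u(\xi_j)\|^2\Big)^{1/2}\Big(\sum\mu'_n\|v(\zeta_n)\|^2\Big)^{1/2}. \tag{7}$$

Since $\sum\mu_j=\operatorname{tr}T_x$ and $\sum\mu'_n=\operatorname{tr}T_y$, the first claim follows. For the second, use $T_x=\sqrt{M/N}\|Z\|I$ and $T_y=\sqrt{N/M}\|Z\|I$. For the third, use $T_x=aa^*$ and $T_y=bb^*$. ∎

The second inequality identifies the competitors of the true signal: they are the matrices of small operator norm.

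### B. Exact Certificates

Put $\dot a=\frac{\sqrt3}{\pi N}a'$. Let $\mathcal A=[A,\dot A]$ have columns $a(x_k)$ and $\dot a(x_k)$, and define $\mathcal B$ likewise. Set

$$\tilde A=\mathcal A(\mathcal A^*\mathcal A)^{-1}\binom{I}{0},\qquad \tilde B=\mathcal B(\mathcal B^*\mathcal B)^{-1}\binom{I}{0},\qquad \mathcal T=\{\mathcal AK\mathcal B^*:K\in\mathbb C^{2L\times2L}\}.$$

Appendix A shows that

$$\|\mathcal A^*\mathcal A-I\|+\|\tilde A-A\|+\sqrt N\|\tilde A-A\|_{\max}\le C/\ell, \tag{8}$$

and the same holds in the other dimension. For diagonal $D$, let $Q_D=\tilde AD\tilde B^*\in\mathcal T$. Then $Q_D(x_k,y_k)=D_{kk}$.

**Theorem IV.1.** *Assume (2). Fix $\epsilon\in(0,1)$ and a positive sequence $\delta_N\to0$. For all large $N$, if*

$$E\perp\mathcal T,\qquad\gamma_2(E)\le1-\epsilon,\qquad\sqrt L\,\|E\|_\infty\le\delta_N,$$

*then $\gamma_2(Q_D+E)\le1$ for every diagonal $D$ with $\|D\|\le1$.*

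The proof is in Appendix A.

For $D=\operatorname{diag}(s_k/|s_k|)$, write $Q_0=Q_D$ and $X_0=ADB^*$. By (8), both have Frobenius norm $(1+o(1))\sqrt L$. Since $\langle Q_0,X\rangle=\|s\|_1$, the case $E=0$ gives the identity $\|X\|_D=\|s\|_1$ of [1].

### C. Random Perturbations

**Theorem IV.2.** *Let $M\le N$ and $M/N\to\phi\in(0,1]$. Let $\Xi\in\mathbb C^{N\times M}$ have independent centered entries with variances $v_{jn}$, where*

$$|\Xi_{jn}|\le\beta\le C\ell^{-5/2},\qquad v_{jn}\le\frac{C\ell}N,\qquad\sum_nv_{jn}=\frac MN+O(\ell^{-1}),\qquad\sum_jv_{jn}=1+O(\ell^{-1}).$$

*For each fixed $\epsilon>0$, w.h.p.:*

1. *$\gamma_2(\Xi)\le\kappa\sqrt\phi+\epsilon$.*
2. *Some matrix $\Phi$ satisfies $\|\Phi\|\le1/\kappa+\epsilon$ and $\|\Xi-\Phi\|_{\max}\le C(\beta/\ell+\ell/\sqrt N)$.*

The proof is in Appendix B. Part 1 produces certificates, and part 2 produces competitors.

**Proposition IV.1.** *Assume (2) and model 1 or 2, with $m/(\kappa^2LM)\to\alpha\in(0,\infty)$. Then w.h.p.:*

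*(a) $\mathcal C$ is injective on $\mathcal T$. Moreover, some $E\perp\mathcal T$ satisfies*

$$Q_0+E\in\operatorname{range}\mathcal C^*,\qquad\gamma_2(E)\le\alpha^{-1/2}+o(1),\qquad\sqrt L\,\|E\|_\infty=o(1).$$

*(b) Some $Z$ satisfies $\mathcal C(Z)=\mathcal C(X_0)$ and $\sqrt{NM}\,\|Z\|\le(\sqrt\alpha+o(1))L$.*

Appendix C proves this. It also shows that a standard Gaussian matrix satisfies, w.h.p.,

$$\gamma_2(P_{\mathcal T^\perp}W)\le(\kappa+o(1))\sqrt M,\qquad\|P_{\mathcal T^\perp}W\|_\infty\le C\sqrt\ell,\qquad\|W\|_*=(\kappa+o(1))M\sqrt N. \tag{9}$$

## V. Sharp Thresholds for Decoupled ANM

### A. Compression

**Theorem V.1.** *Assume (2). Use either Gaussian measurements, or random samples with random phases and $L\ge\log^6N$. Fix $\epsilon\in(0,1)$.*

1. *If $m\ge(1+\epsilon)\kappa^2LM$, then w.h.p. $X$ is the unique solution of (4). Its optimal Toeplitz blocks are $A\operatorname{diag}(|s|)A^*$ and $B\operatorname{diag}(|s|)B^*$.*
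2. *If $m\le(1-\epsilon)\kappa^2LM$, then w.h.p. every solution $\hat X$ of (4) satisfies*

$$\|\hat X-X\|_F\ge(1-o(1))\sqrt L\,\min_k|s_k|.$$

*When all $|s_k|$ are equal, this lower bound is $(1-o(1))\|X\|_F$.*

*Proof.* For part 1, discard measurements so that $\alpha=1+\epsilon$, and take $E$ from Proposition IV.1(a). Let $H\ne0$ satisfy $\mathcal C(H)=0$. Injectivity on $\mathcal T$ gives $H'=P_{\mathcal T^\perp}H\ne0$. For small $t>0$, Theorem IV.1 applies to $E+tH'$. Since $Q_0+E\perp H$,

$$\|X+H\|_D\ge\operatorname{Re}\langle Q_0+E+tH',X+H\rangle=\|s\|_1+t\|H'\|_F^2>\|X\|_D.$$

The Toeplitz blocks are identified at the end of Appendix A.

For part 2, pass to a subsequence on which $m/(\kappa^2LM)\to\alpha<1$, and first suppose $\alpha>0$. Put $s_{\min}=\min_k|s_k|$ and take $Z$ from Proposition IV.1(b). The matrix $X-s_{\min}X_0+s_{\min}Z$ is feasible, so Lemma IV.1 gives

$$\|\hat X\|_D\le\|s\|_1-s_{\min}L\,(1-\sqrt\alpha-o(1)).$$

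Fix $0\le\theta<\sqrt\alpha$. Theorem IV.1 applies to $\theta E$. Testing $\hat X$ against $Q_0+\theta E=(1-\theta)Q_0+\theta(Q_0+E)$ gives

$$\|\hat X\|_D\ge\|s\|_1-(1-\theta)\operatorname{Re}\langle Q_0,X-\hat X\rangle.$$

Therefore

$$\|Q_0\|_F\,\|X-\hat X\|_F\ge s_{\min}L\,\frac{1-\sqrt\alpha-o(1)}{1-\theta}.$$

Now let $\theta\uparrow\sqrt\alpha$. If $\alpha=0$, obtain $Z$ after adding measurements up to an arbitrarily small ratio $\alpha'>0$, and use $\theta=0$. ∎

### B. Denoising

Let $c_k=(s_k/|s_k|)\min\{|s_k|,\lambda\}$. Then $X_\lambda=A\operatorname{diag}(s-c)B^*$ is the signal with soft-thresholded amplitudes.

**Theorem V.2.** *Assume (2) and model 3. Let $\hat X$ solve (5), and fix $\epsilon\in(0,1)$.*

1. *If $\lambda\le(1-\epsilon)\kappa\sigma\sqrt M$, then w.h.p. $\|\hat X-X\|_F\ge(\epsilon\kappa-o(1))\,\sigma\sqrt{NM}$.*
2. *If $\lambda\ge(1+\epsilon)\kappa\sigma\sqrt M$, then w.h.p.*

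$$\|\hat X-X_\lambda\|_F\le C\|c\|_2/\ell+\sigma(2L+\sqrt\ell).$$

*In the second case it follows that*

$$\|\hat X-X\|_F^2=(1+o(1))\sum_k\min\{|s_k|,\lambda\}^2+o(\sigma^2LM).$$

*Proof.* Optimality and Lemma IV.1 give $|\langle Y-\hat X,Z\rangle|\le\lambda\sqrt{NM}\|Z\|$ for all $Z$. Thus $\|Y-\hat X\|_*\le\lambda\sqrt{NM}$, and

$$\sqrt M\,\|\hat X-X\|_F\ge\|\hat X-X\|_*\ge\sigma\|W\|_*-\lambda\sqrt{NM}.$$

With (9), this proves part 1.

For part 2, put $D=\operatorname{diag}(c)/\lambda$ and $E=(\sigma/\lambda)P_{\mathcal T^\perp}W$. By (9) and Theorem IV.1, $\gamma_2(Q_D+E)\le1$. Also $\langle Q_D+E,X_\lambda\rangle=\|s-c\|_1\ge\|X_\lambda\|_D$. So $Q_D+E$ is a subgradient at $X_\lambda$, and $X_\lambda$ solves (5) for the data $Y'=X_\lambda+\lambda(Q_D+E)$.

The solution map of (5) is 1-Lipschitz, and

$$Y-Y'=A\operatorname{diag}(c)B^*-\tilde A\operatorname{diag}(c)\tilde B^*+\sigma P_{\mathcal T}W.$$

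The bound follows from (8) and $\dim\mathcal T=4L^2$. The last claim uses $\|X-X_\lambda\|_F=(1+o(1))\|c\|_2$ and $L+\sqrt\ell=o(\sqrt{LM})$. ∎

## VI. Analysis

### A. Comparison with Vectorized ANM

In model 1 on a square array, D-ANM needs more samples than the atomic norm by a factor of order at least $N/\log^2N$.

There is a similar gap in noise. The usual weight for atomic norm denoising is the dual norm of the noise [19], which is $\sigma\|W\|_\infty=O(\sigma\sqrt{\log N})$. By Theorem V.2, that weight leaves D-ANM with a squared error of order $\sigma^2NM$.

The dual D-norm of $W$ is at least $\|W\|_*/\sqrt{NM}\sim\kappa\sqrt M$. Hence the decoupled SDP does not equal the atomic norm on all matrices, contrary to [7, Theorem 1]. The identity of [1] at separated signals is unaffected.

### B. Comparison with Separate 1-D ANM

It is argued in [1] that two separate 1-D programs waste joint information. Since $\kappa<1$, this can now be proved.

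**Corollary VI.1.** *Under the assumptions of Theorem V.1, suppose $(1+\epsilon)\kappa^2LM\le m\le(1-\epsilon)LM$. Then w.h.p. D-ANM recovers $X$, while $X$ minimizes neither 1-D norm subject to the same measurements.*

*Proof.* Let $K\in\mathbb C^{L\times M}$ have rows $K_k$. Then $\|X+tAK\|_x\le\sum_k\|s_kb(y_k)^*+tK_k\|$, with equality at $t=0$. The right side has derivative $\operatorname{Re}\sum_k(\bar s_k/|s_k|)K_kb(y_k)$ at $t=0$. It suffices to find $K$ with $\mathcal C(AK)=0$ for which this derivative is nonzero.

For Gaussian measurements, $m<LM$ makes the set of such $AK$ a nonzero, uniformly distributed subspace of $\{AK\}$. Almost surely the derivative does not vanish on all of it.

For random samples, w.h.p. some column $n$ has fewer than $L$ observed entries. Choose $z\ne0$, depending only on $\Omega$, so that $Az$ vanishes on those entries. Put $K=ze_n^*$. The random phases make the derivative nonzero almost surely.

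The other dimension is handled in the same way, because $LN\ge LM$. ∎

### C. Scope

The results are asymptotic and assume separation in both dimensions. They do not describe the critical windows around the two thresholds. For sampled entries, the range $L<\log^6N$ is not covered. The separable compression $C_xXC_y^*$ simulated in [1] is a different model, and we make no claim about it.

## VII. Conclusion

For sources satisfying (2), D-ANM needs $\kappa^2M$ measurements per source in both random models studied here, and its regularization threshold in Gaussian noise is $\kappa\sigma\sqrt M$. Both limits have the same cause: identity Toeplitz blocks make every matrix of small operator norm cheap. The certificates of Theorem IV.1 show that, to first order, this is the only obstruction.

## Appendix A. Proof of Theorem IV.1

We use Bernstein's inequality for trigonometric sums: a function $F(x)=Ka(x)$, scalar or vector valued, satisfies $\sup\|F'\|\le\pi N\sup\|F\|$.

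### A. The Interpolating Vectors

We have $a^*\dot a=0$ and $\|\dot a\|^2=1-N^{-2}$. By summation by parts, an inner product of $a(x)$ or $\dot a(x)$ with $a(x')$ or $\dot a(x')$ is at most $C/(N|x-x'|)$, where the distance is wrap-around.

Each row of the Hermitian matrix $\mathcal A^*\mathcal A-I$ therefore has absolute sum at most $C\log(2L)/\ell^2\le C/\ell$. A Neumann series gives the same bound for $(\mathcal A^*\mathcal A)^{-1}-I$. This proves (8).

Let $u(x)=\tilde A^*a(x)$ and $v(y)=\tilde B^*b(y)$. Then $Q_D=u^*Dv$, $u(x_k)=e_k$ and $u'(x_k)=0$.

Assign each $x$ to a nearest node $x_k$, use the real representative of $x$ closest to that node, and put $t=N(x-x_k)$. By (8) and the decay just noted, uniformly in $x$,

$$\Big\|u(x)-\frac{\sin\pi t}{\pi t}\,e_k\Big\|=o(1). \tag{10}$$

The same statements hold for $v$.

### B. Splitting Off the Sources

By convexity we may assume that $D$ is unitary. Write $\delta=\delta_N$, and put

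$$f(x)=B^*E^*a(x),\qquad g(y)=A^*Eb(y).$$

Both have norm at most $\sqrt L\|E\|_\infty\le\delta$. Since $\mathcal A^*E\mathcal B=0$, both vanish at their nodes together with their first derivatives.

Set $U=D^*u+f$ and $V=v+D^*g$. Expanding gives

$$Q_D+E=U^*V+R,\qquad R=E-u^*g-f^*V.$$

By construction, $R(x_k,y)=R(x,y_k)=0$ for all $k,x,y$.

Let $h_1=1-\|U\|^2$ and $h_2=1-\|V\|^2$. As a function of $t$, $h_1$ has a double zero at $0$ and a bounded third derivative. By (10), it is uniformly within $o(1)$ of $1-(\sin\pi t/\pi t)^2$. Its second derivative at $0$ therefore tends to $2\pi^2/3$. For large $N$ we obtain

$$h_1\ge c\min\{1,t^2\}, \tag{11}$$

and likewise for $h_2$. We can also fix $r=r(\epsilon)\ge1$ so that $h_1,h_2\ge1-\epsilon/2$ whenever $|t|>r$. Call such points *far* and the others *near*.

It suffices to show that $\tilde R=R/\sqrt{h_1h_2}$, defined off the nodes, has $\gamma_2(\tilde R)<1$. In that case $\tilde R=\tilde u^*\tilde v$ with $\|\tilde u\|,\|\tilde v\|\le1$. The vectors $(U,\sqrt{h_1}\,\tilde u)$ and $(V,\sqrt{h_2}\,\tilde v)$, with second component zero at the nodes, then have norm at most one and factor $Q_D+E$.

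### C. Bounding the Remainder

Define

$$\nabla_xF(x)=\begin{cases}(F(x)-F(x_k))/\sqrt{h_1(x)},&x\text{ near }x_k,\\ F(x)/\sqrt{h_1(x)},&x\text{ far},\end{cases}$$

and define $\nabla_y$ likewise. Then $\tilde R=\nabla_x\nabla_yR$.

By (11) and Bernstein's inequality, these operators multiply the supremum norm of our vector-valued trigonometric sums by at most $C_r$. The terms $u^*g$ and $f^*V$ therefore contribute at most $C_r\delta$ to $\gamma_2(\tilde R)$.

It remains to bound $\nabla_x\nabla_yE$. For $x$ near $x_k$, Taylor expansion gives

$$\nabla_x\nabla_yE(x,y)=\sum_{n\ge1}\frac{t^n}{n!\sqrt{h_1(x)}}\,e_k^*\,\nabla_yw_n(y),\qquad w_n(y)=\big(N^{-n}\partial_x^nE(x_j,y)\big)_{j\le L}.$$

Here $\|w_n\|\le\pi^n\delta$ and $|t|^n/\sqrt{h_1}\le Cr^n$, and each term is already factored. So the restriction to near $x$ and all $y$ has $\gamma_2$ norm at most $C_r\delta$. By symmetry, so does the restriction to far $x$ and near $y$.

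When both points are far, the function is $E/\sqrt{h_1h_2}$. Adding the three pieces,

$$\gamma_2(\tilde R)\le\frac{1-\epsilon}{1-\epsilon/2}+C_r\delta<1$$

for large $N$. ∎

*The Toeplitz blocks of $X$.* Take $E=0$ above, so that $\|u\|,\|v\|<1$ off the nodes. Apply (7) to $Q_0$, $X$ and an optimal pair in (3). Equality forces $T_x=A\operatorname{diag}(\mu)A^*$ and $T_y=B\operatorname{diag}(\mu')B^*$. Compressing the block matrix by $\tilde A$ and $\tilde B$ gives $\mu_k\mu'_k\ge|s_k|^2$. Since $\frac12\sum(\mu_k+\mu'_k)=\|s\|_1$, we get $\mu_k=\mu'_k=|s_k|$.

## Appendix B. Proof of Theorem IV.2

Fix a large $K$. For $\eta\in[1/K,K]$, put

$$H=\begin{pmatrix}0&\Xi\\\Xi^*&0\end{pmatrix},\qquad G=(H-\mathrm i\eta)^{-1}.$$

In this appendix indices run over the $N+M$ rows of $H$, and $v_{jk}=\mathbb E|H_{jk}|^2$.

Each estimate below holds with probability $1-N^{-d}$ for any fixed $d$, with constants depending on $K$ and $d$. The quantities involved are polynomially bounded and have polynomial Lipschitz constants in $\eta,x,y$. The estimates therefore hold uniformly in indices and parameters, and may be used inside expectations.

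We use Talagrand's inequality [15]. A convex 1-Lipschitz function $F$ of independent complex variables bounded by $\beta$ satisfies $\mathbb P(|F-\mathbb EF|>t\beta)\le Ce^{-ct^2}$. For $F\ge0$, it follows that $\mathbb EF$ may be replaced by $(\mathbb EF^2)^{1/2}$.

### A. Diagonal Entries

Let $G^{(j)}$ be the resolvent with row and column $j$ removed, padded with zeros. The two diagonal blocks of $G$ and of $G^{(j)}$ are $\mathrm i$ times positive semidefinite matrices of norm at most $K$.

Write $G_{jj}=\mathrm ig_j$ and $P_j=\operatorname{Im}G^{(j)}$. Let $h_j$ be column $j$ of $H$, which is independent of $G^{(j)}$. The Schur complement identities are

$$\frac1{g_j}=\eta+h_j^*P_jh_j,\qquad G_{jk}=-G_{jj}\sum_nH_{jn}G^{(j)}_{nk}\ \ (k\ne j),\qquad G-G^{(j)}=\frac{Ge_je_j^*G}{G_{jj}}. \tag{12}$$

Talagrand's inequality for $\|P_j^{1/2}h_j\|$ gives

$$\frac1{g_j}=\eta+\sum_kv_{jk}(P_j)_{kk}+O(\beta\sqrt\ell). \tag{13}$$

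In particular $c\le g_j\le C$. Hoeffding's inequality in the second identity of (12), applied to $G$ and $G^*$, gives $|G_{jk}|\le C\beta\sqrt\ell$ for $j\ne k$. The third identity then gives $|G_{kn}-G^{(j)}_{kn}|\le C\beta^2\ell$ for $k,n\ne j$. Hence

$$1/g_j=\eta+\sum_kv_{jk}g_k+O(1/\ell). \tag{14}$$

With $\phi_N=M/N$, define

$$g_{\rm c}=\int\frac{\eta}{t+\eta^2}\,d\nu_{\phi_N}(t),\qquad g_{\rm r}=\phi_Ng_{\rm c}+\frac{1-\phi_N}\eta.$$

The Marchenko–Pastur equation says $1/g_{\rm c}=\eta+g_{\rm r}$ and $1/g_{\rm r}=\eta+\phi_Ng_{\rm c}$. Let $\bar g_j$ equal $g_{\rm r}$ on the first block and $g_{\rm c}$ on the second. Then $\bar g$ also satisfies (14).

Put $\Lambda=\max_j\max\{g_j/\bar g_j,\bar g_j/g_j\}\le C$ and $\theta_j=\eta\bar g_j\in[c,1]$. Comparing the two equations gives

$$\theta_j+(1-\theta_j)/\Lambda-C/\ell\ \le\ \bar g_j/g_j\ \le\ \theta_j+(1-\theta_j)\Lambda+C/\ell.$$

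By convexity of $1/t$, the last bound also holds for $g_j/\bar g_j$. At an index attaining $\Lambda$, we get $\theta_j(\Lambda-1)\le C/\ell$. Thus

$$g_j=\bar g_j+O(1/\ell). \tag{15}$$

### B. Proof of Part 2

Take $j$ in the first block and $k$ in the second. Separate the term $n=k$ from the sum in (12). The rest of the sum has conditional variance at most $C\ell/N$, and its terms are bounded by $C\beta^2\sqrt\ell$. Bernstein's tail inequality bounds it by $C(\ell/\sqrt N+\beta^2\ell^{3/2})$. Using (15) and $\beta\le C\ell^{-5/2}$,

$$G_{jk}=g_{\rm r}g_{\rm c}H_{jk}+O(\beta/\ell+\ell/\sqrt N). \tag{16}$$

The upper right block of $G$ is $\Xi(\Xi^*\Xi+\eta^2)^{-1}$. Define

$$\Psi=\frac2\pi\int_{1/K}^K\Xi(\Xi^*\Xi+\eta^2)^{-1}d\eta,\qquad\kappa_K=\frac2\pi\int_{1/K}^Kg_{\rm r}g_{\rm c}\,d\eta.$$

The singular value decomposition shows that $\|\Psi\|\le1$. Also

$$g_{\rm r}g_{\rm c}=1-\eta g_{\rm c}=\int\frac{t}{t+\eta^2}\,d\nu_{\phi_N}(t)\le\min\{1,\eta^{-2}\}.$$

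So $\kappa_K=\kappa+O(1/K)+o(1)$, with an absolute implied constant. By (16), $\Phi=\Psi/\kappa_K$ proves part 2 for large $K$.

### C. Proof of Part 1

Let $w$ be $(a(x),0)$ or $(0,b(y))$, and put $F=w^*Gw$. By (12),

$$(Gw)_j=G_{jj}(w_j-\zeta_j),\qquad\zeta_j=\sum_nH_{jn}(G^{(j)}w)_n,$$

and $\|G^{(j)}w\|_{\max}\le2\|Gw\|_{\max}$. Bernstein's tail inequality gives

$$|\zeta_j|\le C(\ell/\sqrt N+\beta\ell\|Gw\|_{\max}).$$

Since $\beta\ell\to0$, both $\|Gw\|_{\max}$ and $|\zeta_j|$ are at most $C\ell/\sqrt N$. The same holds for $G^*$.

*Fluctuation of $F$.* The third identity in (12) now gives $|F-w^*G^{(j)}w|\le C\ell^2/N$. Reveal the $N$ rows of $\Xi$ one at a time. Since $G^{(j)}$ does not depend on row $j$, each martingale difference has $L^q$ norm at most $C_q\ell^2/N$. Burkholder's inequality yields $\|F-\mathbb EF\|_{L^q}\le C_q\ell^2/\sqrt N$ for every fixed $q\ge2$. Taking $q$ large gives $|F-\mathbb EF|\le N^{-1/4}$ with the required probability.

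*Mean of $F$.* Given $G^{(j)}$, the variable $\zeta_j$ has mean zero. By (13), $G_{jj}$ is within $C\beta\sqrt\ell\le C\ell^{-2}$ of a function of $G^{(j)}$. So $|\mathbb E\,G_{jj}\zeta_j|\le C/(\ell\sqrt N)$.

Summing against $\bar w_j$ and using (15), we conclude that $F=\mathrm ig_{\rm r}+O(1/\ell)$ for the first choice of $w$, and $F=\mathrm ig_{\rm c}+O(1/\ell)$ for the second.

Next,

$$w^*|H|w=\frac2\pi\int_0^\infty\big(1-\eta\operatorname{Im}F\big)\,d\eta.$$

The integrand lies between $0$ and $\min\{1,\|Hw\|^2/\eta^2\}$. Talagrand's inequality gives $\|Hw\|\le2$, so the part outside $[1/K,K]$ is at most $5/K$.

Now use $1-\eta g_{\rm r}=\phi_Ng_{\rm r}g_{\rm c}$ and $1-\eta g_{\rm c}=g_{\rm r}g_{\rm c}$, and let $K$ grow. W.h.p., uniformly in $x$ and $y$,

$$a(x)^*(\Xi\Xi^*)^{1/2}a(x)=\phi\kappa+o(1),\qquad b(y)^*(\Xi^*\Xi)^{1/2}b(y)=\kappa+o(1).$$

If $\Xi=U\Sigma V^*$ is a singular value decomposition, these are the squared norms of $\Sigma^{1/2}U^*a(x)$ and $\Sigma^{1/2}V^*b(y)$. Those two vectors factor $\Xi(x,y)$. ∎

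## Appendix C. Proof of Proposition IV.1

For $F\in\mathcal T$, (8) gives $\|F^*a(x)\|\le C\|\mathcal B^*F^*a(x)\|$. The $2L$ coordinates on the right are conjugates of values and normalized derivatives of $F$. By (6) and Bernstein's inequality for trigonometric sums,

$$\gamma_2(F)\le C\sqrt L\,\|F\|_\infty\qquad(F\in\mathcal T). \tag{17}$$

### A. Gaussian Measurements

*Proof of (9).* Set to zero the entries of $W$ whose modulus exceeds $\ell$. W.h.p. this changes nothing. Theorem IV.2, applied to the truncated matrix divided by $\sqrt N$, gives $\gamma_2(W)\le(\kappa+o(1))\sqrt M$.

For any fixed orthogonal projection $P$ on matrices, $(PW)(x,y)$ is Gaussian with variance at most one. A union bound over a fine grid gives $\|PW\|_\infty\le C\sqrt\ell$. By (17), $\gamma_2(P_{\mathcal T}W)=o(\sqrt M)$.

The last formula in (9) follows from the Marchenko–Pastur theorem, and it also holds in expectation.

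*Part (a).* The restriction $\mathcal C_{\mathcal T}$ is an $m\times4L^2$ Gaussian matrix, and $L^2=o(m)$. W.h.p. its singular values are $(1+o(1))\sqrt m$, so it is injective. The vector $z=\mathcal C_{\mathcal T}(\mathcal C_{\mathcal T}^*\mathcal C_{\mathcal T})^{-1}Q_0$ has norm $(1+o(1))\sqrt{L/m}$.

We have $\mathcal C^*z=Q_0+E$ with $E\perp\mathcal T$. Given $\mathcal C_{\mathcal T}$, the matrix $E$ is distributed as $\|z\|P_{\mathcal T^\perp}W$. Now apply (9).

*Part (b).* For a unit vector $z$, the matrix $\mathcal C^*z$ is standard Gaussian. The nuclear norm is $\sqrt M$-Lipschitz. So $\|\mathcal C^*z\|_*$ differs from its mean by more than $\epsilon M\sqrt N$ with probability at most $2e^{-c\epsilon^2NM}$.

The unit sphere has an $\epsilon$-net with at most $(3/\epsilon)^{2m}=e^{o(NM)}$ points. The two-sided bound on the net extends to the sphere. Hence w.h.p.

$$\|\mathcal C^*z\|_*\ge(\kappa-o(1))M\sqrt N\,\|z\|\qquad\text{for all }z.$$

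By duality, $\mathcal C(X_0)$ has a preimage of operator norm at most $\|\mathcal C(X_0)\|/((\kappa-o(1))M\sqrt N)$. Since $\|\mathcal C(X_0)\|=(1+o(1))\sqrt{mL}$ w.h.p., part (b) follows.

### B. Random Samples: Normalization

Here $p\asymp L/N$. Let $Z$ be $Q_0$ or $X_0$. By (8), its rows have squared norm $(1+O(1/\ell))L/N$, and its columns have squared norm $(1+O(1/\ell))L/M$. By (8) and Hoeffding's inequality for the phases, w.h.p.

$$\|Z\|_{\max}\le C\sqrt{L\ell}/N.$$

Fix such phases. If $\Omega'$ is sampled at a rate $q\asymp p$, then

$$\Xi=\sqrt{qM/L}\,(q^{-1}P_{\Omega'}-I)Z \tag{18}$$

satisfies the hypotheses of Theorem IV.2, with $\beta=C\sqrt{\ell/L}\le C\ell^{-5/2}$.

### C. Random Samples: The Certificate

We have $P_{\mathcal T}F=P_{\mathcal A}FP_{\mathcal B}$, where $P_{\mathcal A}$ and $P_{\mathcal B}$ project onto the column spaces. By (8), $\|P_{\mathcal A}e_j\|\le C\sqrt{L/N}$. So every unit vector in the range of $\mathcal A$ has entries at most $C\sqrt{L/N}$, as does $a(x)$. The same holds in the other dimension.

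Let $Z$ now be any fixed matrix. Sample $\Omega'$ at a rate $q\ge cL/(N\ell)$, and put

$$F=(q^{-1}P_{\Omega'}-I)Z,\qquad\tau=\|Z\|_{\max}\sqrt{\ell/q}.$$

For fixed unit vectors $\xi,\xi'$ with entries at most $C\sqrt{L/N}$, Bernstein's tail inequality gives, with probability $1-N^{-d}$,

$$|\xi^*F\xi'|\le C\|Z\|_{\max}\big(\sqrt{\ell/q}+\ell L/(qN)\big)\le C\tau.$$

Apply this to $a(x)$, to $P_{\mathcal A}a(x)$ and $P_{\mathcal A}e_j$ after normalization, and to their counterparts. A union bound over indices and a fine grid gives

$$\|F\|_\infty+\|P_{\mathcal T}F\|_\infty\le C\tau,\qquad\|P_{\mathcal T}F\|_{\max}\le C\frac LN\tau\le C\ell^{-2}\|Z\|_{\max}. \tag{19}$$

Fix $\epsilon\in(0,1)$ and let $J=\lceil\ell\rceil$. We may couple $\Omega$ so that it contains independent sets $\Omega_0,\dots,\Omega_J$, with rates $q_0=(1-\epsilon)p$ and $q_t=\epsilon p/J$ for $t\ge1$. Define

$$Z_0=Q_0,\qquad F_t=(q_t^{-1}P_{\Omega_t}-I)Z_t,\qquad Z_{t+1}=-P_{\mathcal T}F_t.$$

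The following matrix is supported on $\Omega$:

$$\sum_{t=0}^J(Z_t+F_t)=Q_0+E'-Z_{J+1},\qquad E'=\sum_{t=0}^JP_{\mathcal T^\perp}F_t.$$

Since $Z_t$ is independent of $\Omega_t$, (19) applies in every round. It gives $\|Z_{J+1}\|_F\le N^{-10}$ and

$$\tau_0\le\frac{C\ell}{\sqrt N},\qquad\sum_{t\ge1}\tau_t\le\frac{C\ell^{3/2}}{\sqrt N}\sum_{t\ge1}(C\ell^{-2})^t\le\frac{C}{\sqrt{N\ell}}.$$

Thus $\sqrt L\|E'\|_\infty=o(1)$. Now apply Theorem IV.2 to $F_0$ through (18), apply (17) to $P_{\mathcal T}F_0$, and apply (6) to the later rounds:

$$\gamma_2(E')\le(\kappa+o(1))\sqrt{\frac{L}{q_0N}}+C\sqrt L\,\tau_0+C\sqrt M\sum_{t\ge1}\tau_t=\frac{1+o(1)}{\sqrt{(1-\epsilon)\alpha}}.$$

It remains to remove $Z_{J+1}$. On $\mathcal T$, the operator $P_{\mathcal T}P_\Omega P_{\mathcal T}$ has mean $pI$. It is a sum of independent positive operators of norm at most $CL^2/N^2$. By the matrix Chernoff bound [18], its least eigenvalue is below $p/2$ with probability at most $4L^2e^{-cpN^2/L^2}=o(1)$. This proves injectivity.

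Add $P_\Omega(P_{\mathcal T}P_\Omega P_{\mathcal T})^{-1}Z_{J+1}$, whose Frobenius norm is at most $2N^{-10}/p$. The result has the form $Q_0+E$ with $E\perp\mathcal T$, and the bounds above persist. Since $\epsilon$ was arbitrary, part (a) follows.

### D. Random Samples: The Competitor

We first show that, w.h.p., every matrix $R$ agrees on $\Omega$ with some $R'$ satisfying

$$\|R'\|\le C\ell^{1/4}\sqrt L\,\|R\|_{\max}. \tag{20}$$

Let $\delta_{jn}$ be the indicators of $\Omega$, and let $\varepsilon_{jn}$ be independent signs. With the supremum taken over real matrices, put

$$\Theta=\sup_{\|Q\|_*\le1}\sum_{j,n}(\delta_{jn}-p)|Q_{jn}|.$$

Symmetrization and the contraction principle [16] for the 1-Lipschitz map $t\mapsto|t|$ give

$$\mathbb E\Theta\le2\,\mathbb E\sup_{\|Q\|_*\le1}\sum\varepsilon_{jn}\delta_{jn}Q_{jn}=2\,\mathbb E\|(\varepsilon_{jn}\delta_{jn})\|.$$

Seginer's theorem [17] bounds the expected norm of a matrix with i.i.d. centered entries by a constant times the expected largest Euclidean norm of a row or column. Since $pN\asymp L\gg\ell$, this gives $\mathbb E\Theta\le C\sqrt L$. So $\Theta\le\ell^{1/4}\sqrt L$ w.h.p.

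Every real $Q$ supported on $\Omega$ satisfies $(1-p)\sum|Q_{jn}|\le\Theta\|Q\|_*$. For real $R$, the functional $Q\mapsto\langle Q,R\rangle$ on these matrices therefore has norm at most $\Theta\|R\|_{\max}/(1-p)$ with respect to the nuclear norm. A Hahn–Banach extension gives $R'$. Treating real and imaginary parts separately proves (20).

Now take $\Xi$ from (18) with $Z=X_0$, $\Omega'=\Omega$ and $q=p$. Let $\Phi$ be given by Theorem IV.2. Then $R=\Xi-\Phi$ has $\|R\|_{\max}\le C/\sqrt{L\ell}$, so (20) gives $\|R'\|=o(1)$. The matrix

$$Z=\frac{\sqrt{pL/M}}{1-p}\,(\Phi+R')$$

agrees with $X_0$ on $\Omega$, and

$$\sqrt{NM}\,\|Z\|\le(1/\kappa+\epsilon+o(1))\sqrt{mL/M}.$$

Since $\sqrt{mL/M}\sim\kappa\sqrt\alpha\,L$ and $\epsilon$ is arbitrary, part (b) follows. ∎
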